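# How Many Attention Layers Does In-Context Linear Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

For *in-context learning* (ICL) of linear regression, the best single linear attention layer is known in closed form. We determine the optimum at every depth. For any covariance, noise level and context length, the smallest risk of $L$ such layers is the $L$-th iterate of an explicit scalar map, up to a factor that tends to one as the effective dimension grows. The lower bound covers all polynomials of degree $2L+1$ in the context, and it also yields the optimum of unrestricted linear transformers. Every nearly optimal model computes nearly the same function, namely $L$ steps of approximate message passing. With eigenvalues $i^{-a}$ and $N$ noiseless examples, the optimal risk has order $N^{-(a-1)(1-(1-1/a)^L)}$, so each layer changes the exponent of the scaling law. Finally, layerwise stochastic gradient descent reaches the optimum from a number of pretraining tasks that does not depend on the dimension.

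## 1 Introduction

A transformer pretrained on many regression tasks can solve a new one from the examples in its prompt. On linear regression with a Gaussian prior, sufficiently deep models come close to optimally tuned ridge regression, which is the Bayes predictor (Garg et al., 2022; Akyürek et al., 2023). Shallower models behave like other, less accurate algorithms.

The theory is sharp for one layer. Wu et al. (2024) compute the optimal risk of a linear attention layer for an arbitrary covariance, and bound the number of tasks needed to pretrain it without reference to the dimension. They also find that this layer matches ridge regression up to a constant factor when the signal-to-noise ratio is bounded. They call this a statistical shortcut.

It is natural to ask how good the shortcut is in general, and how much each further layer improves it. This requires the global optimum of a deep model, which has remained open. Existing results give constructions, families of critical points, or analyses of models with tied weights (see Section 2).

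**Our contributions.** Our starting point is that the one-layer risk of Wu et al. is essentially the first step of a scalar recursion, the *state evolution* of approximate message passing (AMP).

First, we prove **an asymptotically exact formula for the optimal risk at every depth** (Theorem 4.1). The best $L$-layer model has the risk given by $L$ steps of the recursion, and no polynomial of degree $2L+1$ does better. The bounds hold at finite context length. Their error is multiplicative and depends only on $L$ and an effective dimension. They identify the function that any nearly optimal model computes, and they extend to linear transformers with arbitrary weights, width and number of heads (Corollary 4.2).

Second, we derive **a joint scaling law in depth, context length and noise** (Corollaries 4.3 and 4.4). At a fixed noise level, one layer loses a constant factor and two layers are asymptotically Bayes optimal. Without noise, and with a polynomial spectrum, no fixed depth attains the Bayes exponent. Changing the attention score function does not improve these exponents (Theorem 4.5).

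Third, we give **a dimension-free pretraining guarantee** (Theorem 5.1). Training the layers one at a time by stochastic gradient descent (SGD) reaches the global optimum up to a factor $1+\varepsilon$.

## 2 Related Work

**Optimal attention models.** For one layer, the optimum is a preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024; Wu et al., 2024). For several layers, von Oswald et al. (2023) give constructions and Ahn et al. (2023) describe critical points. Gatmiry et al. (2024a) locate the optimal weights of a looped model when the context is much longer than the dimension. Gatmiry et al. (2024b) use polynomial degree to bound the depth needed for a whole range of covariances. Bordelon et al. (2025) and Peng et al. (2026) derive depth scaling laws in reduced models, and Barnfield et al. (2026) prove Bayes optimality of cross-attention as depth and context length diverge. To our knowledge, the optimal risk at a given depth was not known for a general covariance.

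**AMP and state evolution.** The algorithm and its recursion are due to Donoho et al. (2009) and Bayati and Montanari (2011). For Gaussian priors, the fixed point describes ridge regression (Tse and Hanly, 1999; Cheng and Montanari, 2024). In the isotropic case, the optimal filters with *scalar* coefficients were found by Honig and Xiao (2001) and Pedregosa and Scieur (2020). Celentano et al. (2020) show that AMP is optimal among first-order methods with coordinatewise updates when dimension and sample size grow proportionally. We allow arbitrary matrix weights and arbitrary polynomials. We also control the relative error, which is needed when the risk is polynomially small.

**Low-degree polynomials.** For rank-one matrix estimation, Montanari and Wein (2022) and Fu et al. (2026) show that low-degree polynomials cannot beat the *limit* of AMP. In our problem the correspondence holds at each degree. Expanding AMP iterates in orthogonal polynomials is an idea used by Montanari and Wein (2022) and by Jones and Pesenti (2024). Our Lemma A.1 is a finite-size form of the Fock space description of Gaussian matrices in free probability (Voiculescu, 1991).

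## 3 Preliminaries

**Linear regression with a Gaussian prior.** We use the data model of Wu et al. (2024).

**Assumption 3.1 (A prompt of length $N$).** Draw $\beta\sim\mathcal N(0,\psi^2I_d)$. Given $\beta$, draw $N+1$ independent pairs with $x\sim\mathcal N(0,H)$ and $y\sim\mathcal N(\beta^\top x,\sigma^2)$. The first $N$ form the context $(X,\mathbf y)$, and the last is the query $x$ with its response $y$. Here $\psi>0$, $\sigma\ge0$, and $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

**An $L$-layer linear attention model.** Token $i$ holds its covariate $x_i$ and scalar channels $s_i^0,s_i^1,\dots$. Initially $s_i^0=y_i$, with $s^0=0$ for the query. Layer $l$ has one head for each existing channel and writes
$$s_i^l=s_i^0-\frac1N\sum_{j<l}\sum_{n=1}^N\big(x_i^\top\Gamma_{l,j}x_n\big)s_n^j,\qquad \Gamma_{l,j}\in\mathbb R^{d\times d}.$$
The prediction is minus the last channel of the query. Equivalently,
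$$f=\langle w_L,x\rangle,\qquad w_0=0,\qquad w_l=\frac1N\sum_{j<l}\Gamma_{l,j}X^\top(\mathbf y-Xw_j).\tag{1}$$
For $L=1$ this is the model of Wu et al. Taking $\Gamma_{l,j}=\Gamma_j$ gives the preconditioned gradient descent of Ahn et al. (2023).

**ICL risk.** Write $\mathcal E(f):=\mathbb E(f-y)^2-\sigma^2$. Let $\mathcal E_L$ be its infimum over the model (1), and let $\mathcal E_{\rm Bayes}$ be its infimum over all predictors.

Let $\mathcal P_L$ be the linear space of predictors of finite risk that, for each $x$, are polynomials of degree at most $2L+1$ in the entries of $(X,\mathbf y)$. It contains the model (1).

**State evolution.** Define
$$r_0:=\psi^2\operatorname{tr}H,\qquad \mu_l:=\frac{\sigma^2+r_l}{\psi^2N},\qquad r_{l+1}:=\psi^2\sum_i\frac{\lambda_i\mu_l}{\lambda_i+\mu_l}.\tag{2}$$
Set $W_{l+1}:=H(H+\mu_lI)^{-1}$ and $D_l:=\operatorname{tr}W_l$. The *effective dimension* is
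$$D:=D_1=\sum_i\frac{\lambda_i}{\lambda_i+\mu_0}.$$
The associated AMP iteration starts from $w_0=0$ and $\rho_0=\mathbf y$:
$$w_{l+1}=(H+\mu_lI)^{-1}\Big(Hw_l+\frac{X^\top\rho_l}N\Big),\qquad \rho_{l+1}=\mathbf y-Xw_{l+1}+\frac{D_{l+1}}N\rho_l.\tag{3}$$
Each $\rho_l$ is a fixed linear combination of the vectors $\mathbf y-Xw_j$ with $j\le l$. Hence $f_L^{\rm AMP}:=\langle w_L,x\rangle$ has the form (1).

## 4 The Optimal Risk at Every Depth

Our main result is the following. It is proved in Appendices B and C.

**Theorem 4.1 (Optimal risk of $L$ layers).** Let Assumption 3.1 hold and let $L\ge1$.

1. Every $f\in\mathcal P_L$ satisfies
$$\mathcal E(f)\ge\Big(1-\frac{4L}{\sqrt D}\Big)r_L.$$
2. If $D\ge2L$, then
$$\mathcal E_L\le\mathcal E(f_L^{\rm AMP})\le e^{26L^3/D}\,r_L.$$
3. If $D\ge2L$ and $f\in\mathcal P_L$ has $\mathcal E(f)\le(1+\varepsilon)r_L$, then
$$\mathbb E\big(f-f_L^{\rm AMP}\big)^2\le\Big(2\varepsilon+\frac{16L}{\sqrt D}+2\big(e^{26L^3/D}-1\big)\Big)r_L.$$

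In particular, $\mathcal E_L=(1+o(1))\,r_L$ whenever $L^3=o(D)$.

The recursion has a simple reading. A layer treats the signal that is still unexplained as extra noise, and shrinks accordingly. For the first layer this is the whole signal, which explains the term $\operatorname{tr}H$ in the optimal weights of Wu et al. For later layers it is the error left by the previous one.

Apart from the size of $D$, the theorem places no condition on the dimension, the spectrum or the signal-to-noise ratio. A prior covariance $\Psi\succ0$ is covered by a change of variables: take $\psi=1$ and use the eigenvalues of $\Psi^{1/2}H\Psi^{1/2}$.

**Unrestricted linear transformers.** Now let attention update the covariates too. Embed the tokens $(x_i,y_i)$ and $(x,0)$ by an affine map into a space of any dimension. Apply $J$ layers of the form
$$t_i\leftarrow Mt_i+\frac1N\sum_h\sum_{n=1}^N\big(t_i^\top Q_ht_n\big)V_ht_n,$$
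each with its own matrices and any number of heads. Read the prediction linearly from the query token.

**Corollary 4.2 (Unrestricted linear transformers).** Let $L=(3^J-1)/2$. Every linear transformer of depth $J$ belongs to $\mathcal P_L$, and one of them equals $f_L^{\rm AMP}$. Hence, if $L^3=o(D)$, their optimal risk is $(1+o(1))\,r_L$, and their near-minimizers satisfy part 3 of Theorem 4.1.

Thus optimal linear transformers of depth $1,2,3$ compute $1,4,13$ steps of AMP, up to a vanishing relative error. The corollaries in this section are proved in Appendix D.

**Comparison with ridge regression.**

**Corollary 4.3 (Distance to the Bayes risk).** If $\sigma>0$ and $D\ge2L$, then
$$\frac{\mathcal E_L}{\mathcal E_{\rm Bayes}}\le e^{26L^3/D}\Big(1+\frac{r_{L-1}}{\sigma^2}\Big).$$

For $L=1$ this recovers the statistical shortcut, since $r_0/\sigma^2$ is the signal-to-noise ratio. Now fix $\sigma>0$ and any summable positive sequence $(\lambda_i)$, and let $N,d\to\infty$. Then $D\to\infty$ and $r_1\to0$, so two layers give $\mathcal E_2/\mathcal E_{\rm Bayes}\to1$.

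When the noise is small, more layers are needed. We evaluate the theorem on the three kinds of spectra considered by Wu et al.

**Corollary 4.4 (Examples).** Let $\psi=1$ and $N\to\infty$.

1. **The uniform spectrum.** If $\lambda_i=1/d$, $N/d\to\alpha\in(0,\infty)$ and $\sigma=0$, then for fixed $L$,
$$\mathcal E_L\to\frac1{1+\alpha+\dots+\alpha^L}.$$
2. **The polynomial spectrum.** Let $\lambda_i=i^{-a}$ with $a>1$ and $d\ge2N$, and put $q:=1-1/a$. Uniformly in $L\ge1$ and $\sigma\in[0,1]$,
$$\mathcal E_L\asymp\Big(\frac{\sigma^2}N\Big)^q+N^{-(a-1)(1-q^L)},\qquad \mathcal E_{\rm Bayes}\asymp\Big(\frac{\sigma^2}N\Big)^q+N^{-(a-1)},\tag{4}$$
with constants depending only on $a$. For fixed $\sigma>0$,
$$\mathcal E_1/\mathcal E_{\rm Bayes}\to\Big(1+\sigma^{-2}\sum_{i\ge1}i^{-a}\Big)^q.$$
3. **The exponential spectrum.** If $\lambda_i=2^{-i}$, $d\ge2N$ and $\sigma=0$, then for fixed $L$,
$$\mathcal E_L\sim L!\,\Big(\frac{\log_2N}N\Big)^L.$$

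For instance, with $a=2$ and no noise, the exponents at depths $1,2,3,\dots$ are $1/2,3/4,7/8,\dots$, while the Bayes exponent is $1$. In general, the noiseless risk in (4) is within a constant factor of the Bayes risk exactly when
$$L\ge\frac{\log\log N}{\log(1/q)}-O(1).$$
Part 2 also shows that the bounded signal-to-noise assumption of Wu et al. cannot be dropped.

**Other attention scores.** The exponents in (4) are not specific to bilinear scores. Replace $x_i^\top\Gamma_{l,j}x_n$ by any function of $(x_i,x_n)$ of polynomial growth, such as a sigmoid, ReLU or Gaussian kernel. The output of $L$ layers is then still a sum of terms that each involve at most $L$ context examples.

**Theorem 4.5 (Arbitrary scores).** In the setting of part 2 of Corollary 4.4, let $0<\sigma\le1$. Let $f$ be a finite sum of square-integrable functions, each depending only on $x$ and at most $L$ context examples. Then, for $N\ge N_0(a,L)$,
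$$\mathcal E(f)\ge c(a,L)\Big(\big(\sigma^2/N\big)^q+N^{-(a-1)(1-q^L)}\Big),$$
where $c(a,L)>0$.

The proof is in Appendix E.

## 5 The Task Complexity of Reaching the Optimum

The weights in (3) depend on the unknown $H$, $\psi$ and $\sigma$. We now show that pretraining finds weights that are as good.

**Pretraining rule.** For $l=1,\dots,L$, freeze the earlier layers and train $\Gamma=(\Gamma_{l,j})_{j<l}$. Start from zero and draw $T_l$ fresh prompts, one per task. On each prompt take the step
$$\Gamma\leftarrow\Gamma-\frac{\gamma_l}2\nabla_\Gamma\big(\langle w_l,x\rangle-y\big)^2,\qquad\gamma_l=T_l^{-1/2}.$$
Keep the average of the first $T_l$ iterates.

**Theorem 5.1 (Task complexity).** Normalize $\psi=1$ and $\operatorname{tr}H=1$. For every $L$ there are integers $C_1,\dots,C_L$, and for every $\varepsilon\in(0,1)$ there is $D_0(L,\varepsilon)$, with the following property. If $D\ge D_0$ and $T_l=N^{C_l}$, then with probability at least $1-\varepsilon$ the pretrained model $\hat f$ satisfies
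$$\mathcal E(\hat f)\le(1+\varepsilon)\inf_{f\in\mathcal P_L}\mathcal E(f).$$

The proof is in Appendix F. The risk is not jointly convex in the layers, yet greedy training is asymptotically as good as any joint choice of weights. The number of tasks is independent of $d$ and of the smallest eigenvalue of $H$. We have not optimized the exponents $C_l$, and for $L=1$ the bounds of Wu et al. are sharper.

## 6 Technique Overview

Take $\psi=1$ and write $X=ZH^{1/2}$, where $Z$ has independent standard Gaussian entries.

**Key idea 1: raising and lowering.** Multiplying by a Gaussian variable either raises or lowers the Hermite degree by one. Accordingly, we split
$$Z=\mathsf A+\mathsf B^*,\qquad Z^\top=\mathsf B+\mathsf A^*,$$
where $\mathsf A$ and $\mathsf B$ raise the degree. On polynomials of degree at most $k$,
$$\mathsf A^*\mathsf A=N+O(k),\qquad \mathsf B^*V\mathsf B=\operatorname{tr}V+O(k\|V\|_{\rm op}).$$
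These two relations replace the computation of high moments of $Z^\top Z$. Their error terms do not involve the dimension.

**Key idea 2: elimination from the top degree.** A polynomial predictor can be reduced to one that is linear in the labels, with weights $p(Z)$. Its risk is then a quadratic form in the Hermite components of $p$, and each component interacts only with its neighbors.

Nothing can cancel the variance created by the top component, so that component costs about $\sigma^2+r_0$ per unit of squared norm. If one component costs $\sigma^2+r_l$, then optimizing it out leaves a cost of about $\sigma^2+r_{l+1}$ on the component below. After $L$ eliminations, the remaining risk is about $r_L$.

**Upper bound and pretraining.** For an estimate with error $e$, the residual is $Ze$ plus noise. The part $\mathsf Ae$ behaves like a residual on fresh data. The part $\mathsf B^*e$ comes from reusing the context, and the last term of (3) cancels it. For weights found by SGD, we show that $\mathsf B^*e$ is still close to the span of the earlier residuals, so the next layer can cancel it.

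## 7 Conclusion

The optimal in-context risk of deep linear attention follows a scalar recursion with one step per layer. The optimum is attained by AMP and can be reached by layerwise SGD. Our lower bounds use Gaussian covariates, and they do not cover softmax normalization or general nonlinear MLPs between layers. The sharp task complexity at depth $L$ remains open.

## Appendix A. Notation and Operator Bounds

**Normalization.** After rescaling and rotating, we may assume that $\psi=1$ and $H$ is diagonal. Write
$$X=ZH^{1/2},\qquad x=H^{1/2}z,\qquad\theta=H^{1/2}\beta,\qquad\mathbf y=Z\theta+\sigma\xi,$$
where $Z,z,\beta,\xi$ are independent and standard Gaussian.

**The recursion.** Let $\tau_l:=\sigma^2+r_l=N\mu_l$ and $\Phi(\tau):=\sum_i\lambda_i\tau/(N\lambda_i+\tau)$. Then
$$r_{l+1}=\Phi(\tau_l)=\mu_lD_{l+1}=\operatorname{tr}\big((I-W_{l+1})^2H\big)+\mu_l\operatorname{tr}W_{l+1}^2.\tag{5}$$
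The function $\Phi$ is increasing, is bounded by $r_0$, and satisfies $\Phi(s\tau)\ge s\Phi(\tau)$ for $s\in[0,1]$. Hence $r_l$ decreases in $l$. Since $D_{l+1}=Nr_{l+1}/\tau_l$, we have
$$D\le D_l\le N\qquad(l\ge1).$$

**Operators.** For random vectors, write $\langle u,v\rangle=\mathbb E\,u^\top v$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_G^2=\langle u,Gu\rangle$. The Euclidean norm is $|u|$. Unless stated otherwise, *degree* means degree as a polynomial in $Z$. Coefficients may depend on variables independent of $Z$.

Let $\mathcal H_j$ be the span of the Hermite polynomials in $Z$ of total degree $j$. These spaces are mutually orthogonal. The derivative $\partial_{ni}=\partial/\partial Z_{ni}$ maps $\mathcal H_j$ to $\mathcal H_{j-1}$, and its adjoint $\partial^*_{ni}=Z_{ni}-\partial_{ni}$ maps $\mathcal H_j$ to $\mathcal H_{j+1}$. We use the standard facts
$$\partial_{ni}\partial^*_{mj}-\partial^*_{mj}\partial_{ni}=\mathbf 1\{(n,i)=(m,j)\},\qquad\sum_{n,i}\|\partial_{ni}p\|^2\le k\|p\|^2\quad\text{if }\deg p\le k.$$
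For $v$ with values in $\mathbb R^d$ and $p$ with values in $\mathbb R^N$, define
$$(\mathsf Av)_n:=\sum_i\partial^*_{ni}v_i,\qquad(\mathsf Bp)_i:=\sum_n\partial^*_{ni}p_n.$$
Then $Zv=\mathsf Av+\mathsf B^*v$ and $Z^\top p=\mathsf Bp+\mathsf A^*p$. The adjoints $\mathsf A^*$ and $\mathsf B^*$ vanish on vectors that do not depend on $Z$.

**Lemma A.1.** Let $v$ and $p$ have degree at most $k$, and let $V$ be a deterministic $d\times d$ matrix. Then
$$\|(\mathsf A^*\mathsf A-N)v\|\le k\|v\|,\qquad\|(\mathsf B^*V\mathsf B-\operatorname{tr}V)p\|\le k\|V\|_{\rm op}\|p\|.$$
Moreover, on inputs of degree at most $k$:

- $\mathsf A$ and $\mathsf A^*$ have norm at most $\sqrt{N+k}$;
- $V\mathsf B$ and $\mathsf B^*V$ have norm at most $(\|V\|_F^2+k\|V\|_{\rm op}^2)^{1/2}$.

*Proof.* For $p'$ of degree at most $k$, the commutation relation gives
$$\langle p',(\mathsf B^*V\mathsf B-\operatorname{tr}V)p\rangle=\sum_{n,m}\sum_{i,j}V_{ij}\langle\partial_{mj}p'_n,\partial_{ni}p_m\rangle.$$
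By Cauchy–Schwarz, its absolute value is at most
$$\|V\|_{\rm op}\Big(\sum_{m,j}\|\partial_{mj}p'\|^2\Big)^{1/2}\Big(\sum_{n,i}\|\partial_{ni}p\|^2\Big)^{1/2}\le k\|V\|_{\rm op}\|p'\|\|p\|.$$
The operator does not increase degree, so this proves the second inequality. Exchanging rows with columns and taking $V=I_N$ proves the first.

The norm bounds for $\mathsf A$ and $V\mathsf B$ follow from $\|\mathsf Av\|^2=\langle v,\mathsf A^*\mathsf Av\rangle$ and $\|V\mathsf Bp\|^2=\langle p,\mathsf B^*V^\top V\mathsf Bp\rangle$. Those for $\mathsf A^*$ and $\mathsf B^*V$ follow by duality, because these operators lower degree. ∎

## Appendix B. The Lower Bound

We prove part 1 of Theorem 4.1. We may assume $4L\le\sqrt D$, since the claim is trivial otherwise. Put $k:=2L$ and $m:=\lfloor\sqrt D\rfloor$.

**Step 1: reduction to predictors linear in the labels.** Fix $(X,x)$ and view $f-\beta^\top x$ as a function of the Gaussian vector $(\beta,\xi)$. By Gaussian integration by parts, its first-order Hermite coefficient is $(X^\top p-x,\ \sigma p)$, where $p:=\mathbb E[\nabla_{\mathbf y}f\mid X,x]$. Bessel's inequality gives
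$$\mathcal E(f)\ge\mathbb E_z\,\mathcal J(p),\qquad\mathcal J(p):=\|z-Z^\top p\|_H^2+\sigma^2\|p\|^2,\tag{6}$$
where the norms are now taken at fixed $z$. Since $\mathbf y$ is affine in $Z$, the degree of $p$ is at most $2L$.

**Step 2: separating the largest eigenvalues.** Let $\tilde p$ be the average of $p$ over the first $m$ columns of $Z$. Let $p_j$ be the component of $\tilde p$ in $\mathcal H_{2j-1}$, so that $p_{L+1}=0$.

For $i\le m$, the function $\phi:=\sum_nZ_{ni}(p_L)_n$ lies in $\mathcal H_{2L}$ and has norm $\|p_L\|$. It is orthogonal to $z_i$ and to $(\mathsf A^*p)_i$, which have smaller degree. Hence
$$\langle(Z^\top p-z)_i,\phi\rangle=\langle(\mathsf Bp)_i,\phi\rangle=\langle p,p_L\rangle=\|p_L\|^2.$$
It follows that $\|(Z^\top p-z)_i\|\ge\|p_L\|$.

For the coordinates $i>m$, Jensen's inequality lets us replace $p$ by $\tilde p$. We then keep only the even Hermite components of the error. In the rest of this proof, $\mathsf A$ and $\mathsf B$ refer to the last $d-m$ columns of $Z$, and a prime denotes restriction to the last $d-m$ coordinates. We obtain
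$$\mathcal J(p)\ge\|z'-\mathsf A^*p_1\|_{H'}^2+S_1,$$
where
$$S_j:=\sum_{n=j}^L\Big(\sigma^2\|p_n\|^2+\|\mathsf Bp_n+\mathsf A^*p_{n+1}\|_{H'}^2\Big)+\|p_L\|^2\sum_{i\le m}\lambda_i.$$

**Step 3: elimination.** Define
$$s_l:=\Big(1-\frac k{m+1}\Big)\Big(1-\frac{m+2k}D\Big)^l.$$
Both expressions in parentheses lie in $[1/2,1]$. We claim that
$$S_{L-l}\ge s_l\tau_l\|p_{L-l}\|^2\qquad(0\le l<L).\tag{7}$$
For $l=0$, Lemma A.1 gives $S_L\ge(\tau_0-k\lambda_{m+1})\|p_L\|^2$. Since $\lambda_{m+1}\le\tau_0/(m+1)$, the claim holds.

Assume (7) for $l$, and set $j=L-l$ and $s=s_l(1-k/D)$. Lemma A.1 and $D\le N$ give
$$S_j\ge\frac{s_l\tau_l}{N+k}\|\mathsf A^*p_j\|^2\ge s\mu_l\|\mathsf A^*p_j\|^2.$$
For scalars,
$$\min_u\big\{\lambda(v+u)^2+\nu u^2\big\}=\frac{\lambda\nu}{\lambda+\nu}v^2.\tag{8}$$
Applying this with $\nu=s\mu_l\le\mu_l$ shows that, for every random vector $v$,
$$\|v+\mathsf A^*p_j\|_{H'}^2+S_j\ge s\mu_l\|v\|_{W'_{l+1}}^2.\tag{9}$$
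If $j>1$, take $v=\mathsf Bp_{j-1}$. Since $\operatorname{tr}W'_{l+1}\ge D_{l+1}-m$, Lemma A.1 and (5) give
$$S_{j-1}\ge\big(\sigma^2+s\mu_l(D_{l+1}-m-k)\big)\|p_{j-1}\|^2\ge s_{l+1}\tau_{l+1}\|p_{j-1}\|^2.$$
This proves (7).

Finally, use (9) with $j=1$ and $v=-z'$, and average over $z$:
$$\mathcal E(f)\ge s_{L-1}\Big(1-\frac kD\Big)\mu_{L-1}(D_L-m)\ge s_Lr_L.$$
Since $s_L\ge1-3L/\sqrt D-4L^2/D\ge1-4L/\sqrt D$, the proof is complete. ∎

## Appendix C. The Upper Bound

Let $k=2L$. Consider an estimate $\hat\theta$ of degree less than $k$, and a vector $\rho\in\mathbb R^N$ of degree at most $k$. Define
$$e:=\theta-\hat\theta,\qquad h:=\hat\theta+\frac{Z^\top\rho}N,\qquad\eta:=\rho-\mathsf Ae-\sigma\xi,\qquad u:=\frac{\mathsf A^*\rho}N-e.$$
Splitting $Z^\top$ and $Z$ gives two identities:
$$h=\theta+\frac{\mathsf B\rho}N+u,\qquad\eta=\big(\rho-(\mathbf y-Z\hat\theta)\big)-\mathsf B^*\hat\theta.\tag{10}$$

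**Lemma C.1 (One layer).** For every diagonal $0\preceq W\preceq I$ and every $d\times d$ matrix $V$,
$$\|\rho\|\le\big((N+k)\|e\|^2+N\sigma^2\big)^{1/2}+\|\eta\|,\qquad N\|u\|\le k\|e\|+\sqrt{N+k}\,\|\eta\|,\tag{11}$$
$$\|\theta-Wh\|\le\Big(\operatorname{tr}\big((I-W)^2H\big)+(\operatorname{tr}W^2+k)\frac{\|\rho\|^2}{N^2}\Big)^{1/2}+\|u\|,\tag{12}$$
$$\Big\|\mathsf B^*Vh-\frac{\operatorname{tr}V}N\rho\Big\|\le\frac kN\|V\|_{\rm op}\|\rho\|+\big(\|V\|_F^2+k\|V\|_{\rm op}^2\big)^{1/2}\|u\|.\tag{13}$$

*Proof.* Each bound follows from Lemma A.1 and a decomposition.

For (11), the vectors $\mathsf Ae$ and $\xi$ are orthogonal, and $Nu=(\mathsf A^*\mathsf A-N)e+\mathsf A^*\eta$.

For (12), write $\theta-Wh=(I-W)\theta-W\mathsf B\rho/N-Wu$. The first two terms are orthogonal.

For (13), use $\mathsf B^*Vh=\mathsf B^*V\mathsf B\rho/N+\mathsf B^*Vu$. ∎

*Proof of Theorem 4.1, part 2.* Let $\theta_l=H^{1/2}w_l$ be the iterates (3), and define $e_l,h_l,\eta_l,u_l$ from $(\theta_l,\rho_l)$. The degrees of $\theta_l$ and $\rho_l$ are at most $2l$ and $2l+1$, so Lemma C.1 applies for $l<L$. By (3) and (10),
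$$\theta_{l+1}=W_{l+1}h_l,\qquad\eta_{l+1}=\frac{D_{l+1}}N\rho_l-\mathsf B^*W_{l+1}h_l.$$

Put $\kappa=k/D\le1$ and $\chi=\sqrt{1+\kappa}$. Suppose that
$$\|e_l\|\le s_l\sqrt{r_l},\qquad\|\eta_l\|\le t_l\sqrt{D\tau_l},\qquad s_l\ge1.$$
This holds at $l=0$ with $(s_0,t_0)=(1,0)$. By (11) and $D\le N$,
$$\|\rho_l\|\le(\chi s_l+t_l)\sqrt{N\tau_l},\qquad\|u_l\|\le(\kappa s_l+\chi t_l)\sqrt{D\mu_l}.$$
Insert these in (12) and (13), and use (5) and $D\mu_l\le r_{l+1}$:
$$\|e_{l+1}\|\le\big[\chi(\chi s_l+t_l)+\kappa s_l+\chi t_l\big]\sqrt{r_{l+1}},$$
$$\|\eta_{l+1}\|\le\big[\kappa(\chi s_l+t_l)+\chi(\kappa s_l+\chi t_l)\big]\sqrt{Dr_{l+1}}.$$
As $2\chi\le3$, we may take
$$s_{l+1}=(1+2\kappa)s_l+3t_l,\qquad t_{l+1}=3\kappa s_l+(1+2\kappa)t_l.$$
Solving this recursion gives
$$s_L=\sum_{j\text{ even}}\binom Lj(1+2\kappa)^{L-j}(9\kappa)^{j/2}\le e^{2\kappa L}\cosh(3L\sqrt\kappa)\le e^{13\kappa L^2/2}.$$
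Therefore $\mathcal E(f_L^{\rm AMP})=\|e_L\|^2\le e^{26L^3/D}r_L$. ∎

*Proof of Theorem 4.1, part 3.* For $g=f_L^{\rm AMP}$, the parallelogram law gives
$$\mathbb E(f-g)^2=2\mathcal E(f)+2\mathcal E(g)-4\mathcal E\big((f+g)/2\big).$$
Apply part 1 to $(f+g)/2\in\mathcal P_L$ and part 2 to $g$. ∎

## Appendix D. Proofs of the Corollaries

### D.1 Proof of Corollary 4.2

Each layer at most triples the degree of the tokens in the entries of the prompt. The output therefore has degree at most $3^J=2L+1$.

For the construction, let $v_n=(x_n,y_n)$, $v_{N+1}=(x,0)$ and $S=\frac1N\sum_{n\le N}v_nv_n^\top$. Call $A_0SA_1\cdots SA_j$, with constant matrices $A_i$, a *word of length $j$*. We claim that after $J$ layers, every token $i$ can hold $Uv_i$ for all $U$ in any given finite list of words of length at most $n_J:=(3^J-1)/2$.

Words of length zero are supplied by the embedding and carried forward by $M$. A word of length between $1$ and $3n_J+1=n_{J+1}$ factors as $U_1SU_2^\top U_3$, where the $U_i$ are words of length at most $n_J$. One head, with value $U_1v_n$ and score $(U_3v_i)^\top U_2v_n$, writes $U_1SU_2^\top U_3v_i$ to a new block of coordinates. This proves the claim by induction.

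Both $X^\top X/N$ and $X^\top\mathbf y/N$ are blocks of $S$. Every model (1) is thus a finite sum of coordinates of vectors $Uv_{N+1}$, with $U$ of length at most $L$. This includes $f_L^{\rm AMP}$. ∎

### D.2 Proof of Corollary 4.3

The posterior covariance of $\beta$ is $(I+X^\top X/\sigma^2)^{-1}$. Matrix inversion is operator convex, so
$$\mathcal E_{\rm Bayes}\ge\operatorname{tr}\big(H(I+NH/\sigma^2)^{-1}\big)=\Phi(\sigma^2)\ge\frac{\sigma^2}{\tau_{L-1}}r_L.\tag{14}$$
Combine this with part 2 of Theorem 4.1. ∎

### D.3 Proof of Corollary 4.4

**The uniform spectrum.** Here $D=Nd/(N+d)\to\infty$. The recursion reads $1/r_{l+1}=1+(N/d)/r_l$, with $r_0=1$.

In the other two cases $d\ge2N$. Then $\mu_l\ge\lambda_d$ for all $l$, since otherwise $D_{l+1}>d/2\ge N$.

**The polynomial spectrum.** Comparison with an integral gives
$$\sum_{i\le d}\frac{\lambda_i}{\lambda_i+\nu}\asymp\nu^{-1/a}\qquad(\lambda_d\le\nu\le1).\tag{15}$$
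Hence $D\asymp N^{1/a}$, $r_{l+1}\asymp(\tau_l/N)^q$, and
$$\log\tau_{l+1}=\max\{\log\sigma^2,\ q\log(\tau_l/N)\}+O(1),\qquad\log\tau_0=O(1).$$
This map is $q$-Lipschitz in $\log\tau_l$, so the errors sum to $O(1)$ uniformly in $l$. Without the errors, the solution is $\max\{\log\sigma^2,-\alpha_l\log N\}$, where $\alpha_l:=(a-1)(1-q^l)$ satisfies $\alpha_{l+1}=q(1+\alpha_l)$. Thus
$$r_L\asymp(\sigma^2/N)^q+N^{-\alpha_L}.$$
Theorem 4.1 now gives the first formula in (4) for $L\le L_0:=\lceil\log\log N/\log(1/q)\rceil$.

Even without noise, the context reveals $\beta$ only on a subspace of dimension $N$. So $\mathcal E_{\rm Bayes}\ge\sum_{i>N}\lambda_i\asymp N^{1-a}$. If $(\sigma^2/N)^q\ge N^{1-a}$, then (14) and (15) also give $\mathcal E_{\rm Bayes}\gtrsim(\sigma^2/N)^q$. For $L\ge L_0$ we have $N^{-\alpha_L}\asymp N^{1-a}$ and $\mathcal E_{\rm Bayes}\le\mathcal E_L\le\mathcal E_{L_0}$. This completes the proof of (4).

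For fixed $\tau>0$, a Riemann sum gives $\Phi(\tau)\sim(\tau/N)^q\int_0^\infty(1+t^a)^{-1}dt$. For fixed $\sigma>0$, we have $\mathcal E_1\sim\Phi(\tau_0)$ and $\Phi(\sigma^2)\le\mathcal E_{\rm Bayes}\le\mathcal E_2\sim\Phi(\sigma^2)$. The limit of the ratio follows.

**The exponential spectrum.** The sum in (15) now equals $\log_2(1/\nu)+O(1)$. Hence $D\to\infty$, $r_0\to1$, and $r_{l+1}\sim(r_l/N)\log_2(N/r_l)$. Induction on $l$ gives the formula. ∎

## Appendix E. Proof of Theorem 4.5

We repeat the elimination of Appendix B, counting examples in place of degrees.

**Reduction.** Consider a term $f_S$ that uses the examples in a set $S$. Given $(X,x)$, it depends on $(\beta,\xi)$ only through $\mathbf y_S$. Its first-order Hermite coefficient is therefore $(X^\top p^S,\sigma p^S)$, where $p^S$ is supported on $S$ and depends only on $(X_S,x)$. So (6) holds with $p=\sum_Sp^S$.

Fix $z$. Truncating each $p^S$ and using dominated convergence, it suffices to bound $\mathcal J(p)$ for bounded $p^S$.

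Let $Z_n$ be row $n$ of $Z$, and let $\mathbb E_n$ average over it. Apply the Efron–Stein decomposition to the $n$-th coordinate of $p$, with respect to the other rows. This writes that coordinate as an orthogonal sum $\sum_{S\ni n,\,|S|\le L}p_{n,S}$. Here $p_{n,S}$ depends only on the rows in $S$, and has mean zero in each row of $S\setminus\{n\}$. Define
$$m_{n,S}:=\mathbb E_n[Z_np_{n,S}],\qquad v_S:=\sum_{n\in S}(Z_np_{n,S}-m_{n,S}),\qquad u_S:=\sum_{n\notin S}m_{n,S\cup\{n\}}.$$
The Efron–Stein component of $Z^\top p$ on $S$ is $v_S+u_S$. With $M_j:=\sum_{|S|=j}\sum_{n\in S}\|m_{n,S}\|^2$, the Cauchy–Schwarz and Bessel inequalities give
$$\sum_{|S|=j}\|u_S\|^2\le NM_{j+1},\qquad\|p\|^2\ge\sum_jM_j.\tag{16}$$

**A substitute for Lemma A.1.** Suppose $G\succeq0$ satisfies $\operatorname{tr}G\ge16L\|G\|_{\rm op}>0$. We show that
$$\|v_S\|_G^2\ge\frac{\operatorname{tr}G}{16L}\sum_{n\in S}\|m_{n,S}\|^2.\tag{17}$$

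Fix $n\in S$ and condition on the other rows. Let $Q$ be the squared distance from $G^{1/2}Z_n$ to the span of the vectors $G^{1/2}Z_{n'}$ with $n'\in S\setminus\{n\}$. It is a Gaussian quadratic form with eigenvalues at most $g:=\|G\|_{\rm op}$ and trace $t\ge\frac12\operatorname{tr}G\ge8g$. By concavity of the logarithm,
$$\mathbb E_nQ^{-2}=\int_0^\infty s\,\mathbb E_ne^{-sQ}\,ds\le\int_0^\infty s(1+2sg)^{-t/(2g)}ds=\frac1{(t-2g)(t-4g)}\le\frac4{t^2}.$$
Thus $\mathbb E_n[(b^\top Z_n)^2/Q]\le7/\operatorname{tr}G$ for every unit vector $b$. Cauchy–Schwarz then yields
$$|m_{n,S}|^2\le\frac7{\operatorname{tr}G}\,\mathbb E_n[p_{n,S}^2Q].$$

Let $F=\sum_{n\in S}Z_np_{n,S}$. Pointwise, $F^\top GF\ge p_{n,S}^2Q$. Averaging over $n\in S$ gives
$$\|F\|_G^2\ge\frac{\operatorname{tr}G}{7L}\sum_{n\in S}\|m_{n,S}\|^2.$$
By orthogonality, $\|v_S\|_G^2=\|F\|_G^2-\sum_n\|m_{n,S}\|_G^2$. This proves (17).

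**Elimination.** Let
$$S_j:=\sum_{|S|\ge j}\|v_S+u_S\|_H^2+\sigma^2\sum_{i\ge j}M_i.$$
We claim that $S_{L-l}\ge t_lM_{L-l}$ for $l<L$, where $t_l=c_l(\sigma^2+N^{-\alpha_l})$ and $c_l>0$ depends only on $a$ and $L$.

For $l=0$, we have $u_S=0$ when $|S|=L$. Apply (17) with $G=\operatorname{diag}(\min\{\lambda_i,\lambda_{16L}\})$.

For the induction step, set $j=L-l$, $\nu=t_l/N$ and $G=\nu H(H+\nu I)^{-1}$. By (16) and (8),
$$S_{j-1}\ge\sigma^2M_{j-1}+\sum_{|S|=j-1}\|v_S\|_G^2.$$
For large $N$, (15) gives $\operatorname{tr}G\asymp\nu^q$, while $\|G\|_{\rm op}\le\nu$. So (17) applies and proves the claim for $l+1$.

Finally, $\mathcal J(p)\ge\|z-u_\emptyset\|_H^2+S_1\ge z^\top Gz$, with $\nu=t_{L-1}/N$. Averaging over $z$ gives $\mathcal E(f)\gtrsim(t_{L-1}/N)^q$, which is the stated bound. ∎

## Appendix F. Proof of Theorem 5.1

Here $\lesssim$ and $O(\cdot)$ hide constants depending on $L$ and $\varepsilon$, and $\omega:=D^{-1/2}$. We call a quantity *polynomial* if it is at most $N^C$, with $C$ depending only on $L$ and the exponents already chosen. Constants are polynomial because $N\ge D\ge D_0$.

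Since $1\le D\le N/(1+\sigma^2)$, we have $\sigma^2\le N$. Since $r_{l+1}\ge\tau_l/N$, both $r_l$ and $\mu_{l-1}$ are at least $N^{-L}$ for $l\le L$. Norms of trained iterates are taken over a fresh prompt, with the weights fixed.

### F.1 SGD on One Layer

Suppose that the earlier weights have polynomial Frobenius norm. Layer $l$ predicts with the inner product of $\Gamma$ and the feature
$$\phi=\big(x(\mathbf y-Xw_j)^\top X/N\big)_{j<l}.$$
By Hölder's inequality, $\mathbb E|\phi|^2$ is polynomial. Let $\mathcal R(\Gamma)$ be the expected squared loss, which equals $\sigma^2+\mathcal E(\Gamma)$.

A polynomial $P$ of degree $n$ in Gaussian variables satisfies $\mathbb EP^4\le9^n(\mathbb EP^2)^2$ (Janson, 1997, Chapter 5). The residual and the coordinates of $\phi$ have degree at most $2L+2$ in the underlying Gaussians. So the stochastic gradient has second moment at most $R\,\mathcal R(\Gamma)$, where $R:=9^{2L+2}\mathbb E|\phi|^2$.

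For any comparator $\Gamma^\circ$, convexity gives
$$\mathbb E|\Gamma_{t+1}-\Gamma^\circ|^2\le\mathbb E|\Gamma_t-\Gamma^\circ|^2+\gamma\mathcal R(\Gamma^\circ)-\gamma(1-\gamma R)\,\mathbb E\mathcal R(\Gamma_t).$$
For $\gamma R<1$, the average $\bar\Gamma$ of $T$ iterates therefore satisfies
$$\mathbb E\mathcal R(\bar\Gamma)\le\frac{\mathcal R(\Gamma^\circ)+|\Gamma^\circ|^2/(\gamma T)}{1-\gamma R},\qquad\mathbb E|\bar\Gamma-\Gamma^\circ|^2\le|\Gamma^\circ|^2+\gamma T\,\mathcal R(\Gamma^\circ).$$
If $|\Gamma^\circ|$ is polynomial, then a large enough $C_l$ ensures that
$$\mathbb E\,\mathcal E(\bar\Gamma)\le\mathcal E(\Gamma^\circ)+\omega r_L,\qquad\mathbb E|\bar\Gamma|^2\text{ is polynomial}.\tag{18}$$
We will use Markov's inequality twice per layer, each time with failure probability $\varepsilon/(2L)$.

### F.2 The Induction

Set $\delta:=(\varepsilon/2L)^L\,\varepsilon/(8L)$. Let $m\le L$ be the largest index such that $\tau_j\le(1-\delta)\tau_{j-1}$ for all $1\le j<m$.

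Let $\theta_l=H^{1/2}w_l$ be the trained iterates, and use the notation of Appendix C. We prove (a) for $l\le m$ and (b) for $l<m$.

- **(a)** $\|e_l\|^2=(1+O(\omega))r_l$, and the weights of the first $l$ layers have polynomial norm.
- **(b)** There is a vector $\rho_l=\mathbf y-Z\theta_l+\sum_{j<l}c_j\rho_j$, with polynomial $|c_j|$, such that $\|\eta_l\|^2\lesssim\tau_l$.

Both hold at $l=0$, with $\eta_0=0$. Assume them for all $j<l$. Then (11) gives
$$\|\rho_j\|^2\le(1+O(\omega))N\tau_j,\qquad\|u_j\|^2\lesssim\mu_j\qquad(j<l).\tag{19}$$

**Proof of (a).** By (12), (19), (5) and $\mu_{l-1}\le\omega^2r_l$,
$$\|\theta-W_lh_{l-1}\|^2\le(1+O(\omega))r_l.\tag{20}$$
Let $\tilde W$ be $W_l$ with all diagonal entries beyond the first $n_0:=N^{2L+1}$ set to zero. This increases the expression under the square root in (12) by at most
$$\sum_{i>n_0}\frac{2\lambda_i^2}{\mu_{l-1}}\le\frac2{n_0\mu_{l-1}}\le2\omega r_l.$$
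So (20) also holds for $\tilde W$. In the original coordinates, $\tilde Wh_{l-1}$ corresponds to
$$w^\circ=\tilde Ww_{l-1}+\tilde WH^{-1}X^\top\rho_{l-1}/N.$$
Layer $l$ can output $w^\circ$. The required weights have polynomial norm, because $\|\tilde WH^{-1}\|_F\le\sqrt{n_0}/\mu_{l-1}$.

By Theorem 4.1, $\|e_l\|^2-(1-4L\omega)r_l$ is nonnegative. By (18), its expectation over training is $O(\omega r_l)$. Markov's inequality, applied to this quantity and to $|\bar\Gamma|^2$, proves (a).

**The residuals are well conditioned.** Let $i<j<l$. Every affine combination of $\theta_i$ and $\theta_j$ defines a predictor in $\mathcal P_j$. Theorem 4.1 therefore gives
$$\|e_j+t(e_i-e_j)\|^2\ge(1-O(\omega))r_j\qquad\text{for all }t.$$
Minimizing over $t$ and using (a), we get $\langle e_i,e_j\rangle=r_j+O(\sqrt{\omega r_ir_j})$.

Put $\hat\rho_j:=\rho_j/\sqrt{N\tau_j}$. By (b) and Lemma A.1,
$$\langle\hat\rho_i,\hat\rho_j\rangle=\sqrt{\tau_j/\tau_i}+O(\sqrt\omega)\qquad(i\le j<l).$$
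The main term is the correlation matrix of a Gaussian Markov chain. Its determinant is $\prod_{j=1}^{l-1}(1-\tau_j/\tau_{j-1})\ge\delta^L$, and its trace is at most $L$. For $D_0$ large, the Gram matrix of the $\hat\rho_j$ thus has smallest eigenvalue at least $c_*:=\frac12(\delta/L)^L$.

**The features are well conditioned outside a few directions.** Stack $\mathbf h:=(h_j/\sqrt{\mu_j})_{j<l}\in\mathbb R^{dl}$. By (10) and (19), its $j$-th block is $\theta/\sqrt{\mu_j}+\mathsf B\hat\rho_j$ plus a term of norm $O(1)$.

Let $U=(U_j)_{j<l}$ be a matrix with $b$ orthonormal rows. Lemma A.1 gives
$$\Big\|\sum_jU_j\mathsf B\hat\rho_j\Big\|^2\ge\sum_{i,j}\operatorname{tr}(U_i^\top U_j)\langle\hat\rho_i,\hat\rho_j\rangle-O(1)\ge c_*b-O(1).$$
The terms involving $\theta$ are orthogonal to this sum, so $\|U\mathbf h\|\ge\sqrt{c_*b}-O(1)$. Taking eigenvectors as the rows of $U$ shows that $\mathbb E\,\mathbf h\mathbf h^\top$ has only $O(1)$ eigenvalues below $c_*/4$.

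**Proof of (b).** Since $Z^\top\rho_j/N=h_j-\theta_j$, induction on (1) shows that $\theta_l$ is a fixed linear function of $\mathbf h$. Write $\theta_l-W_lh_{l-1}=V\mathbf h$. By (a) and (20), $\|V\mathbf h\|^2\lesssim r_l$.

Split $V=V'+V''$ along the eigenspaces of $\mathbb E\,\mathbf h\mathbf h^\top$ with eigenvalues at least $c_*/4$ and below $c_*/4$. The vectors $V'\mathbf h$ and $V''\mathbf h$ are orthogonal, so
$$\|V'\|_F^2\lesssim r_l,\qquad\|V''\mathbf h\|^2\lesssim r_l,\qquad\operatorname{rank}V''=O(1).$$
Applying Lemma A.1 to the projection onto the range of $V''$ gives $\|\mathsf B^*V''\mathbf h\|^2\lesssim r_l$.

Each remaining part of $\theta_l$ has the form $Gh_j$ with $\|G\|_F^2\,\mu_j\lesssim r_l$. This includes $W_lh_{l-1}$, by (5). For each such part, (13) and (19) give
$$\Big\|\mathsf B^*Gh_j-\frac{\operatorname{tr}G}N\rho_j\Big\|\lesssim\|G\|_F\sqrt{\mu_j}\lesssim\sqrt{r_l}.$$
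Hence there are scalars $c_j$ with $\|\mathsf B^*\theta_l-\sum_jc_j\rho_j\|^2\lesssim r_l$. By (10), this is the required bound on $\eta_l$.

Finally, $\|\mathsf B^*\theta_l\|=\|\mathsf B^*H^{1/2}w_l\|\le\sqrt{1+k}\,\|w_l\|$ is polynomial. The bound on the Gram matrix then shows that each $|c_j|$ is polynomial. This proves (b).

### F.3 The Remaining Layers

If $m=L$, the theorem follows from (a) and part 1 of Theorem 4.1.

Otherwise $\tau_m>(1-\delta)\tau_{m-1}$. Since $\Phi(s\tau)\ge s\Phi(\tau)$, induction gives $r_{j+1}\ge(1-\delta)r_j$ and $\tau_{j+1}\ge(1-\delta)\tau_j$ for all $j\ge m$. So $r_m\le(1+2\delta L)r_L$.

Define $g_l:=\|e_l\|^2/r_L-(1-4L\omega)$, which is nonnegative by Theorem 4.1. Then $g_m\le2\delta L+O(\omega)$. For $l>m$, apply (18) with the comparator $w^\circ=w_{l-1}$. Markov's inequality gives $g_l\le(2L/\varepsilon)(g_{l-1}+\omega)$ and keeps the weights polynomial. Therefore
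$$g_L\le(2L/\varepsilon)^L\big(2\delta L+O(\omega)\big)=\varepsilon/4+O(\omega).$$
Since $\inf_{\mathcal P_L}\mathcal E\ge(1-4L\omega)r_L$, the theorem follows for $D_0$ large enough. The total failure probability is at most $\varepsilon$. ∎
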